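\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{hyp}{Assumption}[section]
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{Ridge regression with random features when neither the data\\ nor the weights are identically distributed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the training and test risks of random feature ridge regression when every sample and every neuron has its own covariance matrix. These matrices need not commute or share a trace, the entries need not be Gaussian, the activation is locally Lipschitz with polynomially bounded derivative, and the responses may depend nonlinearly on the predictors. The width $m$ is proportional to the sample size $n$, and the dimension $p$ may be any power of $n$. The risks are expressed through a contracting system with two scalar unknowns per sample and per neuron. For smooth activations or Gaussian entries the error is $\min(n,p)^{-1/2+o(1)}$ with high probability, multiplied for the test risk by a measure of covariate shift. For linear responses and $p\gtrsim n$ we also prove a quantitative linear-plus-chaos approximation, which gives formulas in terms of the covariances alone. This extends the main theorem of Dabo and Bigot, which concerns iid weights, diagonal covariances of equal trace, odd polynomial activations and linear responses, and it amends their formulas in two places.
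\end{abstract}

\section{Introduction}

Consider a regression problem with training pairs $(x_i,y_i)\in\RR^p\times\RR$, $1\le i\le n$. The random features (RF) model \cite{RR} predicts the response at $x$ by $\theta^\top h(Wx/\sqrt p)$. The activation $h$ acts entrywise, the rows $w_1,\dots,w_m$ of $W$ are drawn once, and only $\theta\in\RR^m$ is fitted. If $X$ has rows $x_i^\top$, $Y=(y_i)$ and $H=h(WX^\top/\sqrt p)$, the ridge estimator is
\[
\hat\theta_\lambda=\argmin_{\theta\in\RR^m}\ \frac1n\|Y-H^\top\theta\|^2+\lambda\|\theta\|^2 .
\]
Given test pairs $(\tilde x_l,\tilde y_l)_{l\le\tilde n}$, its training and test risks are
\[
\mathcal E_{train}=\frac1n\|Y-H^\top\hat\theta_\lambda\|^2,\qquad
\mathcal E_{test}=\frac1{\tilde n}\sum_{l}\EE\Big[\big(\tilde y_l-\hat\theta_\lambda^\top h(W\tilde x_l/\sqrt p)\big)^2\,\Big|\,X,Y,W\Big].
\]
We write $E_{train}$ and $E_{test}$ for their expectations.

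Precise formulas for these risks mostly concern iid samples and iid neurons \cite{MM,AP,HL,HLM,DLM}. Dabo and Bigot \cite{DB} allow $X$ to have a variance profile, so that $x_i$ has a diagonal covariance $\Sigma_i$ depending on $i$. Their main result \cite[Theorem 3.3]{DB} gives deterministic equivalents of $E_{train}$ and $E_{test}$, without a rate, when $n,m,p$ grow proportionally. It requires iid weights, a common trace for all training and test covariances, an odd polynomial activation, and a linear response with isotropic random coefficients. It also assumes a factorization of the profile and a bound on $\|H\|$. Non-polynomial activations and nonlinear responses are left open there.

\subsection{Main contributions and related works}

\subsubsection{Covariance profiles for the data and for the weights}

We let $x_i$, $\tilde x_l$ and $w_j$ have arbitrary bounded covariances $\Sigma_i$, $\tilde\Sigma_l$ and $\Lambda_j$, with no class structure and no limiting profile. The variance of a pre-activation is then $\Tr(\Lambda_j\Sigma_i)/p$ in the centered case, and it depends jointly on the neuron and the sample. So the linear part of $H$ is the Hadamard product of $WX^\top$ with a matrix of arbitrary rank, and a linear pencil of fixed size is not available. If $h$ is not odd, or if $p\ll n$, the norm of $H/\sqrt n$ may also diverge.

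\subsubsection{Square equivalents}

As in \cite{DB}, deterministic equivalents are called square equivalents. Our main result is Theorem \ref{thm:main}. For general responses and any polynomial relation between $p$ and $n$, it states that, in every $L^q$ and up to a factor $n^{o(1)}$,
\[
|\mathcal E_{train}-E^\square_{train}|\lesssim\varepsilon_n,\qquad |\mathcal E_{test}-E^\square_{test}|\lesssim\kappa\,\varepsilon_n .
\]
Here $\varepsilon_n=\min(n,p)^{-1/2}$ if $h$ is smooth or the entries are Gaussian, and $\varepsilon_n=\min(n,p)^{-1/4}$ otherwise. The factor $\kappa$ equals $1$ when the test predictors follow the training mixture, and is $n^{o(1)}$ for all test profiles allowed in \cite{DB}.

The equivalents come from a fixed-point system in which the constant functions and the centered functions of each sample or neuron receive different weights. This distinction lets us dispense with any centering of $h$ and any bound on $\|H\|$.

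\subsubsection{The linear-plus-chaos approximation and lozenge equivalents}

For the linear responses of \cite{DB} and $p\gtrsim n$, Theorem \ref{thm:lozenge} compares the risks with those of a linear-plus-chaos model, called lozenge equivalents. Theorem \ref{thm:explicit} evaluates the latter from the covariances alone. In the setting of \cite{DB} the total error is $n^{-1/2+o(1)}$, and it remains polynomially small for activations such as ReLU or $|u|$. Remark \ref{rem:DB} describes two differences with the formulas printed in \cite{DB}.

\subsubsection{Related works}

The linear-plus-chaos phenomenon goes back to \cite{PW,Peche}. Dabo and Male \cite{DM} proved it in traffic distribution for odd polynomials when both $W$ and $X$ have variance profiles, with no rate. Other works on heterogeneous models treat one training and one test covariance \cite{TAP}, finitely many types of neurons \cite{MYC}, finite mixtures \cite{Dandi}, or groups of samples with a linear activation \cite{MD}.

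Writing the risk through the integral operator of the feature map is an idea we take from Defilippis, Loureiro and Misiakiewicz \cite{DLM}. They consider iid samples and neurons, under a concentration hypothesis on eigenfunctions which, as they note, many nonlinear models do not satisfy. Their bound is multiplicative and allows a vanishing ridge, whereas ours is additive and keeps $\lambda$ of order one. The equivalents of \cite{LLC,LP} concern iid neurons and are conditional on the data. Resolvent estimates for independent columns with concentrated quadratic forms \cite{Louart,MaMi} likewise average over only one of $W$ and $X$. Our leave-one-out argument averages over both at once.

We also borrow three techniques: differentiating a perturbed objective to obtain the risks \cite{MM,HL}, solving a heterogeneous fixed-point system by contraction in a scale-invariant metric \cite{Louart}, and expanding a kernel matrix entry by entry \cite{EK}.

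\subsection{Organization of the paper}

Section \ref{sec:not} contains the assumptions and tools. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Auxiliary estimates are proved in the Appendix. No result of \cite{DB} or \cite{DM} is used in the proofs.

\section{Notation and preliminaries}\label{sec:not}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Hilbert--Schmidt and nuclear norms, and $Z$ for a standard Gaussian variable. Fix constants $K\ge2$ and $(K_q)_{q\ge1}$. Throughout,
\[
n/K\le m\le Kn,\qquad n^{1/K}\le p\le n^K,\qquad \tilde n\le n^K,\qquad 1/K\le\lambda\le K .
\]
Constants $c,C>0$ depend only on the constants in the hypotheses. For a random variable $F$ and a deterministic $b$, the notation $F\prec b$, or $F=O_\prec(b)$, means that $\|F\|_{L^q}\le C_{q,\delta}n^\delta b$ for all $q\ge1$ and $\delta>0$. Such bounds are uniform in all indices. They are preserved by products, conditional expectations, and maxima over polynomially many terms.

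\begin{hyp}\label{hyp:design}
The vectors $x_i$, $\tilde x_l$, $w_j$ are independent, with covariances $\Sigma_i$, $\tilde\Sigma_l$, $\Lambda_j$. Each has the form $\bar x+\Sigma^{1/2}x'$, where $\Sigma$ is its covariance, $\|\Sigma\|\le K$, the mean satisfies $\|\bar x\|\le K$, and $x'$ has independent centered entries of variance one and $L^q$ norm at most $K_q$ for every $q$.
\end{hyp}

\begin{hyp}\label{hyp:h}
The activation is locally Lipschitz, and $|h(u)|+|h'(u)|\le K(1+|u|)^K$ almost everywhere.
\end{hyp}

These two assumptions are always in force. We speak of the \emph{regular case} if all the vectors $x'$ are Gaussian, or if $h\in C^6$ and its first six derivatives obey the same growth bound. Outside the regular case, $h_\eta$ is the convolution of $h$ with a smooth compactly supported density at scale $\eta\le1$. It satisfies Assumption \ref{hyp:h} uniformly in $\eta$, and
\begin{equation}\label{eq:moll}
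|h-h_\eta|(u)\le C\eta(1+|u|)^K,\qquad |h_\eta^{(k)}(u)|\le C\eta^{1-k}(1+|u|)^K\quad(1\le k\le6).
\end{equation}
In the regular case we set $\eta=1$ and $h_\eta=h$. For the responses we use one of two hypotheses.

\begin{hyp}[General responses]\label{hyp:y}
The pairs $(x_i,y_i)$, $(\tilde x_l,\tilde y_l)$ and the weights $w_j$ are mutually independent, and each response has $L^q$ norm at most $K_q$ for every $q$.
\end{hyp}

\begin{hyp}[Linear responses]\label{hyp:lin}
Predictors and weights are centered, and $p\ge n/K$. Every training or test response is $x^\top\beta_*$ plus a noise. The noises are centered, uncorrelated and of variance $\sigma^2$, and $\EE\beta_*\beta_*^\top=\alpha^2I_p/p$, with $\alpha,\sigma\le K$. The noise vector, $\beta_*$, and the family of predictors and weights are independent.
\end{hyp}

We use the following classical inequalities, for $q\ge2$.
\begin{itemize}
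\item[(I1)] If $x'$ is as in Assumption \ref{hyp:design}, in any dimension, then $\|b^\top x'\|_{L^q}\le C_q\|b\|$ and $\|x'^\top Bx'-\Tr B\|_{L^q}\le C_q\|B\|_F$ \cite[Lemma B.26]{BS}. The $1$-Wasserstein distance between $b^\top x'$ and $\|b\|Z$ is at most $C\|b\|_\infty$ \cite{CGS}.
\item[(I2)] If $F$ is a function of independent variables and $F^k$ is obtained by resampling the $k$-th one, then $\|F-\EE F\|_{L^q}\le C_q\|(\sum_k(F-F^k)^2)^{1/2}\|_{L^q}$ \cite{BBLM}. For a locally Lipschitz function of a standard Gaussian vector, $\|F-\EE F\|_{L^q}\le C_q\|\,\|\nabla F\|\,\|_{L^q}$ \cite{Pisier}.
\item[(I3)] Martingale differences satisfy $\|\sum D_k\|_{L^q}\le C_q\|(\sum D_k^2)^{1/2}\|_{L^q}$. For any filtration and any variables $b_k\ge0$, $\|\sum\EE[b_k|\FF_k]\|_{L^q}\le q\|\sum b_k\|_{L^q}$ \cite{Burk}.
\item[(I4)] For fixed $u_1,\dots,u_N$ in a Hilbert space and independent random signs, $\|\sum\pm u_k\otimes u_k\|$ has $L^q$ norm at most $C(q+\log N)^{1/2}\max_k\|u_k\|\,\|\sum u_k\otimes u_k\|^{1/2}$. This is Rudelson's inequality \cite{RV}, applied in the span of the vectors.
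\end{itemize}

\begin{lem}\label{lem:rud}
Let $u_1,\dots,u_N$, $N\le n^C$, be random vectors in a Hilbert space, independent given a $\sigma$-field $\mathcal G$, and let $S=\sum u_k\otimes u_k$. If $\|\EE[S|\mathcal G]\|\prec a$ and $\|u_k\|^2\prec b$, then $\|S-\EE[S|\mathcal G]\|\prec\sqrt{ab}+b$.
\end{lem}
\begin{proof}
By conditional symmetrization, (I4) and H\"older's inequality, the $L^q$ norm $D$ of the deviation satisfies $D\le Cn^\delta\sqrt b\,(a+D)^{1/2}$.
\end{proof}

\begin{lem}\label{lem:diff}
Let $\phi$ be a random smooth function on $[0,c]$ and let $\varepsilon\ge n^{-1/2}$. If $\phi(t)\prec\varepsilon$ for each $t$, and $\sup|\phi^{(k)}|\prec1$ for each fixed $k\ge1$, then $\phi'(0)\prec\varepsilon$.
\end{lem}
\begin{proof}
Polynomial interpolation at $0,u,\dots,(k-1)u$ gives
$|\phi'(0)|\le C_k(u^{-1}\max_{l<k}|\phi(lu)|+u^{k-1}\sup|\phi^{(k)}|)$.
Take $u=cn^{-\delta}/k$ and $k>1+1/\delta$.
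\end{proof}

An \emph{array} is a matrix $A=(A_{ji})_{j\in J,i\in I}$ in which $A_{ji}$ is a function of $(\xi_j,\xi_i)$. Here $(\xi_v)_{v\in V}$ is an independent family, $V=J\sqcup I$ and $|V|\le n^C$. We call $J$ and $I$ the two \emph{sides}, and write $\EE_v$ for integration over $\xi_v$ alone. Put
\[
M=\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix},\qquad G=(1+M)^{-1},
\]
and let $M_v\in\RR^V$ be the $v$-th row of $M$. Since $M$ is skew-symmetric, $\|G\|\le1$. The diagonal blocks of $G$ are $(1+AA^\top)^{-1}$ and $(1+A^\top A)^{-1}$.

\begin{definition}
An array is \emph{$\varepsilon$-concentrated} if, for every $v$, $\EE\|M_v\|^2\le C$, $\|M_v\|\prec1$, and
\begin{equation}\label{eq:conc}
(1-\EE_v)\big(M_v^\top BM_v+b^\top M_v\big)\prec\varepsilon
\end{equation}
whenever $\|B\|,\|b\|\le1$ and $(B,b,(\xi_u)_{u\ne v})$ is independent of $\xi_v$.
\end{definition}

This property survives the deletion of a row or column, and the multiplication of columns by bounded deterministic numbers.

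\begin{lem}\label{lem:conc}
Let $A_{ji}=\sqrt{\pi_i}\,h_i(w_j^\top x_i/\sqrt p)$, for polynomially many predictors as in Assumption \ref{hyp:design}, activations $h_i$ as in Assumption \ref{hyp:h}, and numbers $0\le\pi_i\le C/n$ with $\sum\pi_i\le C$. Put $\varepsilon_0=\min(n,p)^{-1/2}$. Then $A$ is $\varepsilon_0$-concentrated in the regular case, $\varepsilon_0/\eta$-concentrated if the $h_i$ are mollified at scale $\eta$, and $\sqrt{\varepsilon_0}$-concentrated in all cases.
\end{lem}

The proof is in the Appendix. Finally, we attach operators to an array. Let $\HH=\bigoplus_{v}L^2(\xi_v)=\HH_J\oplus\HH_I$, and define $T:\HH_I\to\HH_J$ and $\TT:\HH\to\HH$ by
\[
(T\phi)_j=\sum_{i\in I}\EE_i[A_{ji}\phi_i(\xi_i)],\qquad \TT=\begin{pmatrix}0&-T\\T^*&0\end{pmatrix}.
\]
Let $1_v$ be the constant function $1$ in $L^2(\xi_v)$. Let $P_{v0}$ be the projection onto $1_v$, and $P_{v1}$ the projection onto the centered functions of $\xi_v$. A positive vector $\gamma=(\gamma_\nu)_{\nu\in V\times\{0,1\}}$, with coordinates $\gamma_{v0}=a_v$ and $\gamma_{v1}=g_v$, is identified with the operator $\sum_\nu\gamma_\nu P_\nu$. For a vector or a Hilbert--Schmidt operator $\phi$ with values in $\HH$, set
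\[
R=R(\gamma)=(\gamma^{-1}+\TT)^{-1},\qquad e_\nu(\phi)=\gamma_\nu^{-1}\|P_\nu R\phi\|_F^2 .
\]
As $\TT$ is skew-adjoint, $\|R\|\le\max\gamma_\nu$, and for a vector $\phi$,
\begin{equation}\label{eq:energy}
\sum_\nu e_\nu(\phi)=\ip{R\phi}{\gamma^{-1}R\phi}=\ip{\phi}{R\phi}.
\end{equation}

\section{Main results}\label{sec:main}

Both families of equivalents rest on the following expression of the risks as derivatives.

\begin{lem}\label{lem:risk}
For matrices $A,\tilde A$ and vectors $z,\tilde z$, let
\[
L(\tau,t)=\min_\theta\ \tau\|z-A^\top\theta\|^2+t\|\tilde z-\tilde A^\top\theta\|^2+\|\theta\|^2 .
\]
Put $\theta_0=A(1+A^\top A)^{-1}z$ and $\mathcal B=\tilde A^\top(1+AA^\top)^{-1}\tilde A$. Then
\[
\partial_\tau L(1,0)=\|z-A^\top\theta_0\|^2,\qquad \partial_tL(1,0)=\|\tilde z-\tilde A^\top\theta_0\|^2 .
\]
For $k\ge1$, $\tau\ge1$ and $t\ge0$,
\[
|\partial^k_\tau L(\tau,0)|\le k!\|z\|^2,\qquad |\partial_t^kL(1,t)|\le2\,k!\,\|\mathcal B\|^{k-1}(\|\tilde z\|^2+\|\mathcal B\|\|z\|^2).
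\]
\end{lem}
\begin{proof}
We have $L(\tau,0)=\tau z^\top(1+\tau A^\top A)^{-1}z$ and $L(1,t)=L(1,0)+t\,u^\top(1+t\mathcal B)^{-1}u$, where $u=\tilde z-\tilde A^\top\theta_0$. Also $\|\tilde A^\top\theta_0\|^2\le\|\mathcal B\|\|z\|^2$. Diagonalize and differentiate.
\end{proof}

For $A=H/\sqrt{\lambda n}$ and $z=Y/\sqrt n$ we get $\theta_0=\sqrt\lambda\,\hat\theta_\lambda$. With test data normalized in the same way, the two first derivatives are the training risk and the empirical test risk.

\subsection{Lozenge asymptotic equivalents}

Let $s_{ji}^2=\Tr(\Lambda_j\Sigma_i)/p$ and
\[
\mu_{ji}=\EE h(s_{ji}Z),\qquad \Theta_{ji}=\frac{\EE[Zh(s_{ji}Z)]}{s_{ji}},\qquad \chi_{ji}^2=\operatorname{Var}h(s_{ji}Z)-s_{ji}^2\Theta_{ji}^2,
\]
with $\chi_{ji}\ge0$, and $\Theta_{ji}=0$ if $s_{ji}=0$. These numbers are bounded. Replacing $\Sigma_i$ by $\tilde\Sigma_l$ defines $\tilde\mu_{jl},\tilde\Theta_{jl},\tilde\chi_{jl}$. The lozenge equivalents $E^\lozenge_{train},E^\lozenge_{test}$ are the expected risks obtained with the features
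\[
H^\lozenge_{ji}=\Theta_{ji}\frac{w_j^\top x_i}{\sqrt p}+\chi_{ji}Z_{ji},\qquad
\tilde H^\lozenge_{jl}=\tilde\Theta_{jl}\frac{w_j^\top\tilde x_l}{\sqrt p}+\tilde\chi_{jl}\tilde Z_{jl},
\]
where the $Z_{ji},\tilde Z_{jl}$ are new independent standard Gaussians. The effect of the omitted means $U=(\mu_{ji})/\sqrt{\lambda n}$ and $\tilde U=(\tilde\mu_{jl})/\sqrt{\lambda\tilde n}$ is measured by
\[
\Delta=\frac1n\Tr\big[U^\top(1+UU^\top)^{-1}U\big],\qquad
\tilde\Delta=\frac1n\Tr\big[\tilde U^\top(1+UU^\top)^{-1}\tilde U\big].
\]
Both vanish if $h$ is odd. Proposition \ref{prop:shift} below bounds them in other cases.

\begin{thm}\label{thm:lozenge}
Suppose that Assumption \ref{hyp:lin} holds. Let $\delta_n=n^{-1/2}+\Delta^{1/2}$ in the regular case, and $\delta_n=n^{-1/36}+\Delta^{1/6}$ otherwise. Then
\[
E_{train}-E^\lozenge_{train}\prec\delta_n,\qquad E_{test}-E^\lozenge_{test}\prec\delta_n+\tilde\Delta^{1/2}.
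\]
\end{thm}

\subsection{Square asymptotic equivalents}

\begin{thm}\label{thm:resolvent}
Let $A$ be an $\varepsilon$-concentrated array, with $n^{-1/2}\le\varepsilon\le1$.
\begin{itemize}
\item[(a)] The system
\begin{equation}\label{eq:fp}
\frac1{a_v}=1+\Tr\big(P_{v1}\TT R(\gamma)\TT^*P_{v1}\big),\qquad g_v=\ip{1_v}{R(\gamma)1_v}\qquad(v\in V)
\end{equation}
has a unique positive solution $\gamma^\square$. Its coordinates lie in $[c,1]$, and fixed-point iteration from $\gamma=1$ converges to it geometrically, at a rate independent of $n$.
\item[(b)] Let $\phi\in\HH$ be supported on one side, and put $z=(\phi_v(\xi_v))_v$. If $\|z\|\prec1$ and $z_v-\EE z_v\prec\varepsilon$, then
\[
z^\top Gz-\ip{\phi}{R(\gamma^\square)\phi}\prec\varepsilon .
\]
\end{itemize}
\end{thm}

We apply this to $A=H/\sqrt{\lambda n}$, with $\xi_j=w_j$ and $\xi_i=(x_i,y_i)$. Let $f=(y_i/\sqrt n)_i\in\HH_I$. Let $\tilde T$ be the operator of the test array $h(w_j^\top\tilde x_l/\sqrt p)/\sqrt{\lambda\tilde n}$, with values in $\HH_J\subset\HH$, and let $\tilde f=(\tilde y_l/\sqrt{\tilde n})_l$. These are deterministic elements of function spaces. At $\gamma=\gamma^\square$, define a matrix $\Pi$ and two vectors $a^I,d$, all indexed by $V\times\{0,1\}$:
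\begin{align*}
\Pi_{v0,\nu}&=a_v\,e_\nu(\TT P_{v1}), & a^I_{v0}&=a_v\mathbf 1_{v\in I}, & d_{v0}&=\frac{a_v}{g_v}\,e_{v1}(\tilde T),\\
\Pi_{v1,\nu}&=g_v^{-1}e_\nu(1_v), & a^I_{v1}&=0, & d_{v1}&=\frac{a_v}{g_v}\,e_{v0}(\tilde T).
\end{align*}
We shall see that $\Pi$ is substochastic with spectral radius at most $1-c$. With $e(f)=(e_\nu(f))_\nu$, the square equivalents are
\begin{equation}\label{eq:square}
E^\square_{train}=e(f)^\top(1-\Pi)^{-1}a^I,\qquad
E^\square_{test}=\|\tilde f-\tilde T^*Rf\|^2+e(f)^\top(1-\Pi)^{-1}d .
\end{equation}
Covariate shift is measured by $\kappa=\max\big(1,\|\tilde T^*(1+TT^*)^{-1}\tilde T\|\big)$.

\begin{thm}[Main theorem]\label{thm:main}
Suppose that Assumptions \ref{hyp:design}, \ref{hyp:h} and \ref{hyp:y} hold. Let $\varepsilon_n=\min(n,p)^{-1/2}$ in the regular case, and $\varepsilon_n=\min(n,p)^{-1/4}$ otherwise. Then
\[
\mathcal E_{train}-E^\square_{train}\prec\varepsilon_n,\qquad
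\mathcal E_{test}-E^\square_{test}\prec\kappa\,\varepsilon_n .
\]
\end{thm}

The same bounds follow for the expected risks. If $\kappa\prec1$, both differences tend to zero almost surely, by the Borel--Cantelli lemma. In the regular case with $p\ge n/K$ the exponent $1/2$ is optimal, since $\mathcal E_{train}=n^{-1}\sum y_i^2$ when $h=0$.

For linear responses the function spaces can be replaced by $(\RR^p)^V$. Let $P_v$ be the projection onto the $v$-th copy of $\RR^p$, and let $\TT_1$ be built as before from the matrix with blocks $\Theta_{ji}\Lambda_j^{1/2}\Sigma_i^{1/2}/\sqrt{\lambda np}$. Let $F$ be the block column with blocks $\Sigma_i^{1/2}/\sqrt n$ on $I$ and $0$ on $J$. Let $\tilde T_l$ be the block column with blocks $\tilde\Theta_{jl}\Lambda_j^{1/2}\tilde\Sigma_l^{1/2}/\sqrt{\lambda p}$ on $J$ and $0$ on $I$. Put $S_{ji}=S_{ij}=\chi_{ji}^2/(\lambda n)$, and $S_{uv}=0$ if $u,v$ are on the same side. For $g\in(0,\infty)^V$ let $R_1=(\sum_vg_v^{-1}P_v+\TT_1)^{-1}$.

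\begin{thm}\label{thm:explicit}
Under Assumption \ref{hyp:lin}, the system
\begin{equation}\label{eq:fplin}
\frac1{g_v}=1+\Tr(P_v\TT_1R_1\TT_1^\top P_v)+\sum_uS_{vu}g_u\qquad(v\in V)
\end{equation}
has a unique positive solution. At this solution, let
\begin{gather*}
\bar\Pi_{vu}=\frac{g_v}{g_u}\|P_uR_1\TT_1P_v\|_F^2+g_vS_{vu}g_u,\qquad
\bar e_v=\frac{\alpha^2}{pg_v}\|P_vR_1F\|_F^2+\frac{\sigma^2g_v}{n}\mathbf 1_{v\in I},\\
\bar d^{\,l}_v=\frac1{g_v}\|P_vR_1\tilde T_l\|_F^2+\frac{g_v\tilde\chi_{vl}^2}{\lambda}\mathbf 1_{v\in J},
\end{gather*}
and define
\begin{align}
E^\blacksquare_{train}&=\bar e^\top(1-\bar\Pi)^{-1}(g_v\mathbf 1_{v\in I})_v,\nonumber\\
E^\blacksquare_{test}&=\sigma^2+\frac1{\tilde n}\sum_l\Big[\frac{\alpha^2}p\big\|\tilde\Sigma_l^{1/2}-\tilde T_l^\top R_1F\big\|_F^2+\bar e^\top(1-\bar\Pi)^{-1}\bar d^{\,l}\Big].\label{eq:testlin}
\end{align}
Then $E^\lozenge-E^\blacksquare\prec n^{-1/2}$ for both risks. Hence Theorem \ref{thm:lozenge} holds with $E^\blacksquare$ in place of $E^\lozenge$.
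\end{thm}

The next statement, proved in the Appendix, bounds the parameters in the error terms. Put $\kappa_\mu=\max(1,\|\tilde U^\top(1+UU^\top)^{-1}\tilde U\|)$.

\begin{prop}\label{prop:shift}
\begin{itemize}
\item[(a)] If the average law of the $\tilde x_l$ has density at most $\kappa_0$ with respect to the average law of the $x_i$, then $\kappa\le\kappa_0$.
\item[(b)] In the regular case, with centered predictors and weights and $p\ge n/K$, one has $\kappa\prec\kappa_\mu$.
\item[(c)] If $h$ is odd, then $\Delta=\tilde\Delta=0$ and $\kappa_\mu=1$.
\item[(d)] If the $\Lambda_j$ are all equal and $\tilde n^{-1}\sum_l\tilde\mu_{1l}^2\le Kn^{-1}\sum_i\mu_{1i}^2$, then $\Delta\le1/n$, $\tilde\Delta\le K/n$ and $\kappa_\mu\le K$.
\item[(e)] If all $s_{ji}^2\ge1/K$, then $\Delta\le Cn^{-c}$. If the lists of test and training covariances coincide, then $\tilde\Delta=\Delta$.
\end{itemize}
\end{prop}

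The setting of \cite[Theorem 3.3]{DB} is regular and falls under (c). For iid weights, (d) covers every activation when the traces are equal. It also covers ReLU with unequal traces whose training average is at least $cp$.

\begin{rem}[Comparison with \cite{DB}]\label{rem:DB}
In their common range of validity, our formulas differ from those printed in \cite[Theorem 3.3]{DB} in two ways. First, the chaos coefficient there is $\sum_{k\ge2}\EE h^{(k)}(sZ)/k!$. For $h(u)=u^3-3u$ and $s=1$ it equals $1$, while matching the variance of $H$ requires $\chi=\sqrt6$. Second, for $h(u)=u$ and $\sigma=0$, the printed test formula retains only the first term of the bracket in \eqref{eq:testlin}. The second term is lost when a product of two resolvent blocks is replaced by the product of their diagonal equivalents.
\end{rem}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Derivation of the lozenge equivalents by replacement of rows}

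Assumption \ref{hyp:lin} is in force. The test risks and $\tilde\Delta$ are averages over $l$, and the square root is concave. We may therefore assume that there is a single test law, from which we draw $n$ independent points. All feature matrices are divided by $\sqrt{\lambda n}$ and all responses by $\sqrt n$. This gives $A,\tilde A,A^\lozenge,\tilde A^\lozenge,z,\tilde z$. A superscript $\circ$ means that the means $\mu_{ji}/\sqrt{\lambda n}$ have been subtracted, and a subscript $\eta$ that $h_\eta$ replaces $h$. The following estimates are proved in the Appendix. They do not involve the responses.

\begin{lem}\label{lem:moments}
\begin{itemize}
\item[(a)] $\EE[H_{ji}|w_j]-\mu_{ji}\prec p^{-1/2}$ and $\EE[H_{ji}|x_i]-\mu_{ji}\prec p^{-1/2}$.
\item[(b)] Consider $2n$ predictors, each with its own activation satisfying Assumption \ref{hyp:h} (regular in the regular case). Let $\mathcal K_j$ and $\mathcal K_j^\lozenge$ be the second-moment matrices, given the predictors, of the $j$-th rows of the resulting matrices $A_\eta^\circ$ and $A^\lozenge_\eta$. Then $\|\mathcal K_j-\mathcal K_j^\lozenge\|_F\prec\eta^{-5}/n$.
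\item[(c)] $\|A^\circ_\eta\|\prec\eta^{-1}$ and $\|A_\eta^\lozenge\|\prec1$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lozenge}]
Let $\varepsilon_1=n^{-1/2}+\Delta^{1/2}$ in the regular case and $\varepsilon_1=n^{-1/12}+\Delta^{1/2}$ otherwise. Let $L$ and $L^\lozenge$ be the functions of Lemma \ref{lem:risk} for the pairs $(A,\tilde A_\eta^\circ)$ and $(A^\lozenge,\tilde A^\lozenge_\eta)$.

\emph{Step 1: $\EE L(\tau,t)-\EE L^\lozenge(\tau,t)\prec\varepsilon_1$ for $\tau\in[1,2]$ and $t\in[0,1]$.}
After averaging over $\beta_*$ and the noise, $L(\tau,t)$ becomes
\[
\mathcal L(B)=\Tr[\mathcal S(1+B^\top B)^{-1}],\qquad B=[\sqrt\tau A,\ \sqrt t\tilde A^\circ_\eta].
\]
Here $\mathcal S$ is the second-moment matrix of $(\sqrt\tau z,\sqrt t\tilde z)$ given the predictors. Lemma \ref{lem:rud} gives $\|\mathcal S\|\prec1/n$. By the rank inequality and the resolvent identity for $G$,
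\begin{equation}\label{eq:perturb}
|\mathcal L(B)-\mathcal L(B')|\le2\|\mathcal S\|\min\big(\operatorname{rank}(B-B'),\sqrt n\|B-B'\|_F\big).
\end{equation}
Split the singular values of $U$ at $1$. The upper part has rank at most $2n\Delta$, and the lower part has squared Frobenius norm at most $2n\Delta$. So replacing $A$ by $A^\circ$ costs $O_\prec(\Delta^{1/2})$.

Outside the regular case, we next mollify the activations of all $2n$ columns at scale $\eta'=n^{-1/12}$. By \eqref{eq:moll}, this changes $\mu_{ji}$, $s_{ji}\Theta_{ji}$ and $\chi_{ji}$ by $O(\eta')$; note that $\chi_{ji}$ is the $L^2$ norm of a projection of $h(s_{ji}Z)$. Moreover $w_j^\top x_i/\sqrt p\prec s_{ji}$ by (I1). In both models the matrix thus moves by $O_\prec(\eta'\sqrt n)$ in Frobenius norm, which costs $O_\prec(\eta')$ by \eqref{eq:perturb}. In the regular case we skip this operation and put $\eta'=1$.

Given the predictors, the rows are independent. Replace them one at a time by their lozenge versions. If $u$ is the current row and $Q$ is the matrix $(1+B^\top B)^{-1}$ computed without it, then
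\[
\mathcal L(B)=\Tr(\mathcal SQ)-\frac{u^\top Q\mathcal SQu}{1+u^\top Qu}.
\]
The forms $u^\top Qu$ and $nu^\top Q\mathcal SQu$ are within $O_\prec(n^{-1/2}/\eta')$ of their conditional means. For an original row this is Lemma \ref{lem:conc}. A lozenge row is the image of $(w_j',(Z_{ji})_i)$ by a linear map of norm $O_\prec(n^{-1/2})$, by Lemma \ref{lem:rud}, so (I1) applies. By Lemma \ref{lem:moments}(b) and $\|Q\|_F\le\sqrt{2n}$, the conditional means for the two rows differ by $O_\prec(\eta'^{-5}n^{-1/2})$. Each replacement therefore changes $\EE\mathcal L$ by $O_\prec(\eta'^{-5}n^{-3/2})$. Summing over the $m$ rows completes Step 1.

\emph{Step 2: differentiation.}
By Lemmas \ref{lem:risk} and \ref{lem:moments}(c), all derivatives of $\tau\mapsto\EE L(\tau,0)$ and $t\mapsto\EE L(1,\eta^2t)$ are $O_\prec(1)$, and likewise for $L^\lozenge$. Lemma \ref{lem:diff} shows that the expected training risks differ by $O_\prec(\varepsilon_1)$. It also shows that the expected test risks computed with $\tilde A_\eta^\circ$ and $\tilde A^\lozenge_\eta$ differ by $O_\prec(\eta^{-2}\varepsilon_1)$. Outside the regular case choose $\eta=\min(1,\varepsilon_1^{1/3})$. Both differences are then $O_\prec(\delta_n)$. Both test risks are $O_\prec(1)$, because the lozenge one is.

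\emph{Step 3: restoring the test matrices.}
Let now $Q=(1+A^\top A)^{-1}$. Adding a matrix $\Xi$ to the test features changes the predictions by $\Xi^\top AQz$. The mean square of this vector over $\beta_*$ and the noise is at most $O_\prec(1/n)\|QA^\top\Xi\|_F^2$. Removing the mollification corresponds, in either model, to $\|\Xi\|_F\prec\eta\sqrt n$, and so changes the root of the expected risk by $O_\prec(\eta)$. This change is absent in the regular case.

It remains to restore the test mean $\Xi=\tilde u\mathbf 1^\top$, where $\tilde u=(\tilde\mu_{j1})_j/\sqrt{\lambda n}$. Put $b'=(1+UU^\top)^{-1}\tilde u$ and $b=U^\top b'$. Then $\|b\|^2+\|b'\|^2=\tilde\Delta$ and $\tilde u=Ab+b'-A^\circ b$, so
\[
\|QA^\top\tilde u\|\le\|b\|+\|b'\|+\|A^\circ b\|.
\]
Given $w_j$, the coordinate $(A^\circ b)_j$ is a sum of independent terms. Its fluctuation is $O_\prec(\|b\|/\sqrt n)$ by (I3), and its conditional mean is $O_\prec(\|b\|_1/\sqrt{np})$ by Lemma \ref{lem:moments}(a). Hence $\|A^\circ b\|\prec\|b\|$, and the root of the expected risk changes by $O_\prec(\tilde\Delta^{1/2})$. Since $\tilde\Delta\le C$, the theorem follows.
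\end{proof}

\subsection{Derivation of the square equivalents by leaving one index out}

This section proves Theorem \ref{thm:resolvent}. Let $k_v=k_v(\xi_v)\in\HH$ be the row $M_v$, viewed as a family of functions of the other variables, and let $k_v^0=k_v-\EE k_v$. These vectors are supported on the side opposite to $v$. Since $(\TT\psi)_v=\ip{k_v}{\psi}$, we have $\EE\,k_v^0\otimes k_v^0=\TT^*P_{v1}\TT$. The system \eqref{eq:fp} thus reads $\gamma=\Psi(\gamma)$, where
\[
\Psi_{v0}=\frac1{1+\Phi_v},\qquad\Phi_v=\EE\ip{k_v^0}{Rk_v^0},\qquad\Psi_{v1}=\ip{1_v}{R1_v}.
\]
Let $\omega$ be the sign equal to $+1$ on $I$ and $-1$ on $J$, and let $\Omega$ be multiplication by $\omega$. Then $\TT^*=\Omega\TT\Omega$ and $R^*=\Omega R\Omega$. The formula $R=\gamma(1+\TT\gamma)^{-1}$ extends $R$ to $\gamma\ge0$, and its differential is $(1+\gamma\TT)^{-1}(\mathrm d\gamma)(1+\TT\gamma)^{-1}$. So, for $\phi$ supported on the side of sign $\omega_\phi$,
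\begin{equation}\label{eq:deriv}
\partial_{\gamma_\nu}\ip\phi{R\phi}=\omega_\phi\omega_\nu\|P_\nu(1+\TT\gamma)^{-1}\phi\|^2 .
\end{equation}
If $\gamma>0$, the right side is $\omega_\phi\omega_\nu e_\nu(\phi)/\gamma_\nu$.

\begin{proof}[Proof of Theorem \ref{thm:resolvent}(a)]
Let $K_0\ge1$ bound $\EE\|M_v\|^2$ and put $c_0=1/(1+2K_0)$. Taking the Schur complement with respect to $1_v$ gives $1/\Psi_{v1}=1/a_v+\ip{\EE k_v}{R'\,\EE k_v}$, where $R'$ is the inverse of the compression of $\gamma^{-1}+\TT$ to $1_v^\perp$. Thus $\Psi_{v1}\le a_v$ and $\Psi_{v0}\le1$ for all positive $\gamma$. If $\gamma\le1$, then also $\Phi_v\le K_0$ and $1/\Psi_{v1}\le1/a_v+K_0$. Hence the box
\[
\mathcal D=\{(1+K_0)^{-1}\le a_v\le1,\ c_0\le g_v\le1\text{ for all }v\}
\]
is invariant under $\Psi$ and contains every positive solution.

By \eqref{eq:deriv}, the Jacobian of $\log\Psi$ with respect to $\log\gamma$ is $\Omega\Pi(\gamma)\Omega$, where
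\[
\Pi(\gamma)_{v0,\nu}=\Psi_{v0}\,e_\nu(\TT P_{v1}),\qquad\Pi(\gamma)_{v1,\nu}=e_\nu(1_v)/\Psi_{v1}.
\]
Let $\gamma\in\mathcal D$. By \eqref{eq:energy}, row $v0$ sums to $1-\Psi_{v0}\le1-c_0$. Row $v1$ sums to $1$, and its entry in column $v0$ is $\Psi_{v1}/a_v\ge c_0$. The Jacobian therefore has norm at most $1-c_0^2/2$ for the norm
\[
|x|=\max_v\max\big(|x_{v0}|/(1-c_0/2),\ |x_{v1}|\big).
\]
Since $\log\mathcal D$ is convex, $\Psi$ is a strict contraction of $\mathcal D$ in logarithmic coordinates, and (a) follows.
\end{proof}

At the solution, $\Pi(\gamma^\square)=\Pi$. The proof thus also gives
\begin{equation}\label{eq:stab}
\|(1-\Pi)^{-1}\|_{\infty\to\infty}\le C,\qquad\|\gamma-\gamma^\square\|_\infty\le C\|\gamma-\Psi(\gamma)\|_\infty\quad(\gamma\in\mathcal D).
\end{equation}

Let $G^{(v)}$ be the resolvent of the array without the index $v$, padded with zeros. For $z\in\RR^V$ put $r=Gz$ and $r^{(v)}=G^{(v)}z$. Block inversion gives
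\begin{equation}\label{eq:schur}
\frac1{G_{vv}}=1+M_v^\top G^{(v)}M_v,\qquad r_v=G_{vv}(z_v-M_v^\top r^{(v)}),\qquad r_u=r_u^{(v)}+r_v(G^{(v)}M_v)_u\quad(u\ne v).
\end{equation}
In particular $1\le1/G_{vv}\le1+\|M_v\|^2$. If $z$ is supported on one side, then \eqref{eq:schur} and $G^{(v)\top}=\Omega G^{(v)}\Omega$ yield
\begin{equation}\label{eq:loo}
z^\top Gz=z^\top G^{(v)}z+\omega_z\omega_v\,r_v^2/G_{vv}.
\end{equation}
In the rest of this section, a prime means that $\xi_v$ is replaced by an independent copy $\xi_v'$.

\begin{lem}\label{lem:fluct}
For $z$ as in Theorem \ref{thm:resolvent}(b), $z^\top Gz-\EE z^\top Gz\prec\varepsilon$.
\end{lem}
\begin{proof}
Let $\rho_v=r_v/\sqrt{G_{vv}}=\sqrt{G_{vv}}(z_v-M_v^\top r^{(v)})$. Then $\sum_v\rho_v^2\le\|z\|^2\max_vG_{vv}^{-1}\prec1$. By \eqref{eq:conc} and \eqref{eq:schur}, $\rho_v-\rho_v'\prec\varepsilon$. Let $b_v^2$ be the mean of $(\rho_v-\rho_v')^2$ over $\xi_v'$. Then
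\[
|(1-\EE_v)\rho_v^2|\le b_v\big(|\rho_v|+(\EE_v\rho_v^2)^{1/2}\big).
\]
Order $V$, and let $\FF_v$ be generated by the $\xi_u$ with $u\le v$. By \eqref{eq:loo}, the martingale differences of $z^\top Gz$ are $D_v=\pm\EE[(1-\EE_v)\rho_v^2|\FF_v]$. The conditional Cauchy--Schwarz inequality gives
\[
\sum_vD_v^2\le2\max_v\EE[b_v^2|\FF_v]\ \sum_v\big(\EE[\rho_v^2|\FF_v]+\EE[\rho_v^2|\FF_{v-1}]\big).
\]
The maximum is $O_\prec(\varepsilon^2)$, and the last sum is $O_\prec(1)$ by the second part of (I3). The first part of (I3) concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:resolvent}(b)]
Put $\bar M_v=\EE_vM_v$ and
\[
\hat g_v=\EE G_{vv},\qquad c_v=\EE\,\bar M_v^\top G^{(v)}\bar M_v,\qquad
\frac1{\hat a_v}=1+\EE\,(M_v-\bar M_v)^\top G^{(v)}(M_v-\bar M_v).
\]
The vector $\hat\gamma=(\hat a,\hat g)$ lies in $\mathcal D$, by Jensen's inequality. Apply Lemma \ref{lem:fluct} to $\phi=1_v$. Apply it also to $z=\bar M_v$ in the array without $v$; the hypothesis on the coordinates follows from \eqref{eq:conc} with $b$ a coordinate vector. By \eqref{eq:conc} we have moreover $M_v'^\top G^{(v)}M_v-\bar M_v^\top G^{(v)}\bar M_v\prec\varepsilon$. Since $1/\hat a_v=\EE G_{vv}^{-1}-c_v$, we obtain
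\begin{equation}\label{eq:three}
\frac1{G_{vv}}-\frac1{\hat g_v}\prec\varepsilon,\qquad M_v'^\top G^{(v)}M_v-c_v\prec\varepsilon,\qquad\frac1{\hat a_v}-\frac1{\hat g_v}+c_v\prec\varepsilon .
\end{equation}

We claim that for every $\phi\in\HH$, with $z=(\phi_v(\xi_v))_v$,
\begin{equation}\label{eq:mean}
\EE z^\top Gz-\ip\phi{R(\hat\gamma)\phi}\prec\varepsilon\,(\EE\|z\|^4)^{1/2}.
\end{equation}
Let $\bar r=(\EE[r_v|\xi_v])_v\in\HH$ and $\psi=R(\hat\gamma)^*\phi$. Both have norm at most $\|\phi\|$. The left side of \eqref{eq:mean} equals
\[
\ip\phi{\bar r}-\ip\psi\phi=\ip\psi{\hat\gamma^{-1}\bar r}+\ip\psi{\TT\bar r}-\ip\psi\phi .
\]
Write $\psi_v=\psi_v(\xi_v)$ and $\psi_v'=\psi_v(\xi_v')$. The third estimate in \eqref{eq:three} gives
\[
\ip\psi{\hat\gamma^{-1}\bar r}=\sum_v\EE\big[\psi_vr_v/\hat g_v-c_v\psi_v'r_v\big]+O_\prec(\varepsilon\|\phi\|^2).
\]
By the definition of $\TT$, $\ip\psi{\TT\bar r}=\sum_v\EE[\psi_v'M_v'^\top r]$. Expand $r$ by the last identity of \eqref{eq:schur}. Since $r^{(v)}$ does not depend on $\xi_v$, we have $\EE[\psi_v'M_v'^\top r^{(v)}]=\EE[\psi_vM_v^\top r^{(v)}]$. Hence
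\[
\ip\psi{\TT\bar r}=\sum_v\EE\big[\psi_v(z_v-r_v/G_{vv})+\psi_v'r_v\,M_v'^\top G^{(v)}M_v\big].
\]
Up to $O_\prec(\varepsilon\|\phi\|^2)$, the left side of \eqref{eq:mean} is therefore
\[
\sum_v\EE\Big[\psi_vr_v\Big(\frac1{\hat g_v}-\frac1{G_{vv}}\Big)\Big]+\sum_v\EE\big[\psi_v'r_v(M_v'^\top G^{(v)}M_v-c_v)\big].
\]
In each sum, bound the last factor by its maximum over $v$, and use the Cauchy--Schwarz inequality in $v$ together with $\|r\|\le\|z\|$. H\"older's inequality with exponents $2,4,4$ and \eqref{eq:three} then prove \eqref{eq:mean}.

Taking $\phi=1_v$ in \eqref{eq:mean} gives $\hat g_v-\Psi_{v1}(\hat\gamma)\prec\varepsilon$. Next fix $\xi_v'$, take $\phi=k_v^0(\xi_v')$, so that $z=M_v'-\bar M_v$, and integrate over $\xi_v'$. This gives $\EE z^\top Gz-\Phi_v(\hat\gamma)\prec\varepsilon$. On the other hand, \eqref{eq:loo} and \eqref{eq:conc} give
\[
\EE z^\top Gz=\EE z^\top G^{(v)}z-\EE\big[G_{vv}(M_v^\top G^{(v)}z)^2\big]=\frac1{\hat a_v}-1+O_\prec(\varepsilon^2).
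\]
Thus $\|\hat\gamma-\Psi(\hat\gamma)\|_\infty\prec\varepsilon$. By \eqref{eq:stab} and the resolvent identity, $\|R(\hat\gamma)-R(\gamma^\square)\|\prec\varepsilon$. Combine this with \eqref{eq:mean} and Lemma \ref{lem:fluct}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We prove a statement for general arrays, for which \eqref{eq:square} and $\kappa$ keep their meaning.

\begin{prop}\label{prop:array}
Let $[A,\tilde A]$ be an $\varepsilon$-concentrated array with columns $I\sqcup\tilde I$, where $n^{-1/2}\le\varepsilon\le1$. Suppose that $z=(f_i(\xi_i))_{i\in I}$ and $\tilde z=(\tilde f_k(\xi_k))_{k\in\tilde I}$ have norms $O_\prec(1)$ and coordinates $O_\prec(\varepsilon)$. Then, in the notation of Lemma \ref{lem:risk},
\[
\|z-A^\top\theta_0\|^2-E^\square_{train}\prec\varepsilon,\qquad\|\tilde z-\tilde A^\top\theta_0\|^2-E^\square_{test}\prec\kappa\varepsilon .
\]
\end{prop}

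To deduce Theorem \ref{thm:main}, take $n$ independent copies of each test pair and normalize by $n\tilde n$ instead of $\tilde n$. This changes neither $\kappa$ nor \eqref{eq:square}. Lemma \ref{lem:conc} verifies the hypothesis with $\varepsilon=\varepsilon_n$. It remains to take the conditional expectation given $(X,Y,W)$.

\begin{proof}[Proof of Proposition \ref{prop:array}]
Dividing $\tilde A$ and $\tilde z$ by $\sqrt\kappa$ divides the test risk and its equivalent by $\kappa$. So we assume $\tilde T\tilde T^*\le1+TT^*$.

\emph{Step 1: $\|\mathcal B\|\prec1$.}
Let $\mathcal G$ be generated by $(\xi_j)_{j\in J}$, and let $k_j,\tilde k_j$ be the vectors of the previous section for $A$ and $\tilde A$. Their Gram matrices are $\mathcal K=\EE[AA^\top|\mathcal G]$ and $\tilde{\mathcal K}=\EE[\tilde A\tilde A^\top|\mathcal G]$. It suffices to prove the three matrix inequalities
\[
\tilde A\tilde A^\top\le O_\prec(1)(1+\tilde{\mathcal K}),\qquad\tilde{\mathcal K}\le O_\prec(1)(1+\mathcal K),\qquad\mathcal K\le O_\prec(1)(1+AA^\top).
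\]
The first is Lemma \ref{lem:rud} for the columns of $(1+\tilde{\mathcal K})^{-1/2}\tilde A$.

For the second, let $N=T^*(1+TT^*)^{-1}\tilde T$. Both $N$ and $\tilde T-TN=(1+TT^*)^{-1}\tilde T$ have norm at most one. The independent vectors $u_j=\tilde k_j-N^*k_j$ satisfy $\|u_j\|\prec1$ and $\sum_j\EE u_j\otimes u_j=(\tilde T-TN)^*(\tilde T-TN)$. Lemma \ref{lem:rud} gives $\|\sum u_j\otimes u_j\|\prec1$. Thus $\|\sum\theta_j\tilde k_j\|\le\|\sum\theta_jk_j\|+O_\prec(1)\|\theta\|$ for all $\theta$ simultaneously.

For the third, fix $\delta>0$ and apply Lemma \ref{lem:rud} to the columns of $(\mathcal K+n^\delta)^{-1/2}A$. The deviation is $O_\prec(n^{-\delta/2})$. Hence $\mathcal K\le2AA^\top+n^\delta$, except on an event whose probability is smaller than any power of $1/n$. On that event use $\|\mathcal K\|\prec n^C$.

\emph{Step 2: the weighted system.}
Let $\hat\TT$ be the operator of $[A,\tilde A]$, and $\hat R(\gamma)=\gamma(1+\hat\TT\gamma)^{-1}$. Give the neurons weight $\tau_j=1$, and consider two families of weights for the columns:
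\[
\text{(train)}\quad\tau_i=1+t,\ \ \tau_k=0;\qquad\qquad\text{(test)}\quad\tau_i=1,\ \ \tau_k=t\qquad(i\in I,\ k\in\tilde I).
\]
Let $L(t)$ be the corresponding minimum in Lemma \ref{lem:risk}. Multiply columns and responses by $\sqrt{\tau_v}$, discard those of weight zero, and apply Theorem \ref{thm:resolvent}. After multiplying the unknowns at $v$ by $\tau_v$, we obtain for $t\in[0,1]$
\begin{equation}\label{eq:Lt}
L(t)-L^\square(t)\prec\varepsilon,\qquad L^\square(t)=\ip{\hat f}{\hat R(\gamma(t))\hat f},\qquad\hat f=(f,\tilde f).
\end{equation}
Here $\gamma(t)$ is the unique solution, positive where $\tau_v>0$ and zero elsewhere, of
\begin{equation}\label{eq:fpt}
a_v=\frac{\tau_v}{1+\tau_v\hat\Phi_v(\gamma)},\qquad g_v=\ip{1_v}{\hat R(\gamma)1_v},
\end{equation}
and $\hat\Phi_v$ is defined like $\Phi_v$ for the enlarged array. At $t=0$ the solution is $\gamma^0=(\gamma^\square,0)$.

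\emph{Step 3: $L^\square$ extends holomorphically to a disc $|t|<c$, on which it is $O_\prec(1)$.}
Let $\mathcal Y(\gamma)=(1+\hat\TT\gamma)^{-1}\hat\TT$, so that $\hat R=\gamma-\gamma\mathcal Y\gamma$. In blocks indexed by $V$ and $\tilde I$, with $\gamma=\gamma^\square$ and $R=R(\gamma^\square)$ on the right sides,
\begin{equation}\label{eq:blocks}
(1+\hat\TT\gamma^0)^{-1}=\begin{pmatrix}\gamma^{-1}R&0\\-\tilde T^*R&1\end{pmatrix},\qquad
\mathcal Y(\gamma^0)=\begin{pmatrix}\gamma^{-1}(1-R\gamma^{-1})&-\gamma^{-1}R\tilde T\\\tilde T^*R\gamma^{-1}&\tilde T^*R\tilde T\end{pmatrix}.
\end{equation}
The $J$ block of $R$ is $(\gamma_J^{-1}+T\gamma_IT^*)^{-1}\le C(1+TT^*)^{-1}$. So $\|\tilde T^*R\tilde T\|\le C$, and $\|\tilde T^*R\|=\|R\tilde T\|\le C$ by \eqref{eq:energy}. Hence $\|\mathcal Y(\gamma^0)\|\le C$.

Extend the inner product bilinearly to complex vectors. Since $\mathcal Y(\gamma)=(1+\mathcal Y(\gamma^0)(\gamma-\gamma^0))^{-1}\mathcal Y(\gamma^0)$, both $\mathcal Y$ and $\hat R$ are holomorphic and bounded by $C$ for $\|\gamma-\gamma^0\|_\infty<c$. By Cauchy's estimates, the denominators in \eqref{eq:fpt} stay away from zero after decreasing $c$, provided $|t|<c$. The right side $\hat\Psi(\gamma,t)$ of \eqref{eq:fpt} is then holomorphic, with bounded first and second derivatives for the sup norm.

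At $(\gamma^0,0)$ the matrix $\mathcal J=1-\partial_\gamma\hat\Psi$ is block triangular. Indeed, for $k\in\tilde I$ the $\gamma$-differential of $\hat\Psi_{k0}$ vanishes, and that of $\hat\Psi_{k1}=a_k-a_k^2\ip{1_k}{\mathcal Y1_k}$ is $\mathrm da_k$. The $V$ block of $\mathcal J$ is $\gamma^\square\Omega(1-\Pi)\Omega(\gamma^\square)^{-1}$. By \eqref{eq:stab}, $\|\mathcal J^{-1}\|_{\infty\to\infty}\le C$. Therefore $\gamma\mapsto\gamma-\mathcal J^{-1}(\gamma-\hat\Psi(\gamma,t))$ is a contraction of a ball of fixed radius around $\gamma^0$, for $t$ in a disc of fixed radius. Its fixed point is holomorphic in $t$ and real for real $t$. For $0<t<c$ its coordinates in $V$ are positive by proximity to $\gamma^\square$. Its coordinates in $\tilde I$ are $\tau_k+O(\tau_k^2)$ by \eqref{eq:fpt}. It thus equals $\gamma(t)$, and the claim follows.

By Step 1 and Lemma \ref{lem:risk}, all derivatives of $L$ are $O_\prec(1)$. By Step 3, so are those of $L^\square$ near zero. Lemma \ref{lem:diff} and \eqref{eq:Lt} give
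\[
L'(0)-(L^\square)'(0)\prec\varepsilon .
\]

\emph{Step 4: computation of $(L^\square)'(0)$.}
Let $x=\Omega\,\frac{\mathrm d}{\mathrm dt}\log\gamma(t)|_{t=0}$, restricted to $V\times\{0,1\}$. By \eqref{eq:deriv}, these coordinates contribute $e(f)^\top x$ to $(L^\square)'(0)$.

For the training weights, $\partial_t\log\hat\Psi_{i0}=a_i$, and the other coordinates of $\hat\Psi$ do not depend on $t$. Hence $x=\Pi x+a^I$ and $(L^\square)'(0)=E^\square_{train}$.

For the test weights, every coordinate of $\gamma(t)$ in $\tilde I$ has derivative $1$. By \eqref{eq:deriv} and \eqref{eq:blocks}, these coordinates contribute $\|\tilde f-\tilde T^*Rf\|^2$ to $(L^\square)'(0)$. Their contributions to the derivatives of $\log\hat\Psi_{v0}$ and $\log\hat\Psi_{v1}$ are, respectively,
\[
\omega_va_v\|\tilde T^*R\gamma^{-1}P_{v1}\|_F^2=\omega_vd_{v0},\qquad\omega_vg_v^{-1}\|\tilde T^*R1_v\|^2=\omega_vd_{v1}.
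\]
For the first we used $\EE\,k_v^0\otimes k_v^0=\hat\TT^*P_{v1}\hat\TT$ in the enlarged array, and the lower left block of $\mathcal Y(\gamma^0)$. Hence $x=\Pi x+d$ and $(L^\square)'(0)=E^\square_{test}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}

As before, we may take a single test law and $n$ test points. The expected risks depend on $\beta_*$ and the noise only through second moments. So we take the noise Gaussian and $\beta_*$ uniform on the sphere of radius $\alpha$, and condition on $\beta_*$.

Attach to each index $v$ an independent vector $\zeta_v\sim\mathcal N(0,I_{p'})$, with $p'\ge n$, and replace $Z_{ji}$ by $\zeta_j^\top\zeta_i/\sqrt{p'}$, in the test columns as well. The lozenge features become an array. The variable $\xi_v$ consists of the standardized vector $w_j'$ or $x_i'$, of $\zeta_v$, and of the noise if $v$ is a sample.

The row $M_v$ is the image of the standardized vector and $\zeta_v$ by a linear map $N_v$ which depends on the other variables. We have $\|N_v\|_F\prec1$, and $\|N_v\|^2\prec1/p+1/p'+1/n$ by Lemma \ref{lem:rud}. By (I1), the array is $n^{-1/2}$-concentrated, uniformly in $p'$. Also $\|\tilde T\|^2\le Cm(1/p+1/p')$, so $\kappa\le C$. Proposition \ref{prop:array} applies with an error $O_\prec(n^{-1/2})$, uniformly in $p'$ and $\beta_*$.

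For this array $\TT1_v=0$. Hence $a_v=g_v$, row $v1$ of $\Pi$ is the unit mass at $v0$, and $d_{v1}=0$. The indices $v0$ and $v1$ can thus be merged in \eqref{eq:fp} and \eqref{eq:square}. The merged map $g\mapsto(1/(1+\Phi_v))_v$ is a $(1-c_0)$-contraction in logarithmic coordinates, by the bound on the rows $v0$.

The operator $\TT$ acts as $\TT_1$ on linear functions of the standardized vectors. On linear functions of the $\zeta_v$ it has blocks $\pm(S_{uv}/p')^{1/2}I_{p'}$. It vanishes on the orthogonal complement of these two spaces, which contains the noise. The operator $\tilde T$ splits in the same way. The linear parts of $f$ and $\tilde f$ are $F\beta_*$ and $\tilde\Sigma_l^{1/2}\beta_*$.

Let $p'\to\infty$ with $n$ fixed. The $\zeta$ part of $\TT$ tends to zero in operator norm, while its blocks keep squared Frobenius norms $S_{uv}$. The merged maps therefore converge to the map defined by \eqref{eq:fplin}, which is again a contraction. Every positive solution of \eqref{eq:fplin} lies in $[(1+K_0)^{-1},1]^V$, so there is exactly one, and it is the limit of the fixed points. After averaging over $\beta_*$, the merged quantities $\Pi$, $e(f)$, $d$ converge to $\bar\Pi$, $\bar e$, $\bar d^{\,l}$, and \eqref{eq:square} converges to $E^\blacksquare$.

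Finally, $(\zeta_j^\top\zeta_i/\sqrt{p'})_{j,i}$ converges in law to an iid standard Gaussian matrix, with bounded moments. The risks are continuous functions of the features with polynomial growth, so their expectations converge to $E^\lozenge$. \qed

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Lemma \ref{lem:conc}}

By (I1), the pre-activations have bounded moments, which gives the bounds on $\|M_v\|$. We prove \eqref{eq:conc} for a neuron $j$. For a sample the proof is the same, because $m\pi_i\le C$.

Let $t_i=w_j^\top x_i/\sqrt p$, and let $u_i=\Lambda_j^{1/2}x_i/\sqrt p$ be its gradient in $w_j'$. By (I1) and Lemma \ref{lem:rud},
\[
\|u_i\|_\infty\prec p^{-1/2},\qquad\Big\|\sum_i\pi_iu_iu_i^\top\Big\|\prec\varepsilon_0^2 .
\]
The gradient of $F=M_j^\top BM_j+b^\top M_j$ in $w_j'$ is $\sum_ic_i\sqrt{\pi_i}u_i$, where $c_i=-h_i'(t_i)((B+B^\top)M_j+b)_i$. Since $\|c\|\prec1$, we get $\|\nabla F\|\prec\varepsilon_0$. For Gaussian entries, (I2) concludes.

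If the $h_i$ are smooth or mollified, resample the $k$-th entry of $w_j'$. It changes by some $\delta_k\prec1$. Then $M_j$ moves by $O_\prec(p^{-1/2})$ in norm, and the remainder after its first-order Taylor term has norm $O_\prec(1/(\eta p))$. Hence $F^k-F=\delta_k\partial_kF+O_\prec(1/(\eta p))$, and
\[
\sum_k(F^k-F)^2\prec\varepsilon_0^2+\eta^{-2}p^{-1}.
\]
Now (I2), applied conditionally, gives the bound $\varepsilon_0/\eta$. In general, mollification moves $M_j$ by $O_\prec(\eta)$, and we take $\eta=\sqrt{\varepsilon_0}$. \qed

\subsection{Proof of Lemma \ref{lem:moments}}

(a) Put $u=\Lambda_j^{1/2}x_i/\sqrt p$ and $s=s_{ji}$. The quadratic form $\|u\|^2$ in $x_i'$ has trace $s^2$ and Frobenius norm at most $Cs/\sqrt p$. By (I1),
\begin{equation}\label{eq:u}
\|u\|-s\prec p^{-1/2},\qquad\|u\|_\infty\prec p^{-1/2}.
\end{equation}
Given $x_i$, couple $u^\top w_j'$ with $\|u\|Z$ at $L^1$ distance $C\|u\|_\infty$. The local Lipschitz constant of $h$ between these two points is $O_\prec(1)$. Splitting according to whether it exceeds $n^\delta$ gives $\EE[H_{ji}|x_i]=\EE_Zh(\|u\|Z)+O_\prec(p^{-1/2})$. Now use \eqref{eq:u}. The other estimate is symmetric.

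(b) Part (a), applied to $h$ and $h^2$, shows that the diagonal entries of $n(\mathcal K_j-\mathcal K_j^\lozenge)$ are $O_\prec(p^{-1/2})$. For an off-diagonal entry, label the two columns $1,2$. Their activations $h_1,h_2$ are already mollified, and the vectors $u_1,u_2$ are defined as in (a). Let $\phi(t_1,t_2)=(h_1(t_1)-\mu_1)(h_2(t_2)-\mu_2)$. It suffices to prove
\begin{equation}\label{eq:cov}
\EE_{w'}\phi(u_1^\top w',u_2^\top w')=\Theta_1\Theta_2\,u_1^\top u_2+O_\prec(\eta^{-5}/p).
\end{equation}
Put $r_k=\|u_k\|$. Since $u_1,u_2$ are independent and centered, $u_1^\top u_2/r_k\prec p^{-1/2}$ for $k=1,2$, with the convention $0/0=0$.

First let $w'$ be Gaussian, and expand both factors in Hermite polynomials. The term of degree zero is $O_\prec(1/p)$ by (a). The term of degree one is $\Theta_1(r_1)\Theta_2(r_2)u_1^\top u_2$, where $r\Theta_k(r)=\EE[Zh_k(rZ)]$. This last function of $r$ has a polynomially bounded derivative, so $r_k|\Theta_k(r_k)-\Theta_k|\prec p^{-1/2}$ by \eqref{eq:u}. The term of degree one is thus $\Theta_1\Theta_2u_1^\top u_2+O_\prec(1/p)$. The standard deviation of $h_k(r_kZ)$ is at most $O_\prec(1)r_k$. So the terms of higher degree add up to at most $O_\prec(1)(u_1^\top u_2)^2/(r_1r_2)\prec1/p$. This proves \eqref{eq:cov} for Gaussian weights, under Assumption \ref{hyp:h} alone.

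In the remaining cases, the derivatives of $\phi$ up to order six are bounded by $\eta^{-5}$ times a polynomial. Replace the entries of $w'$ by Gaussians one at a time, expanding to third order in the entry being replaced. The fourth-order remainders add up to $O_\prec(\eta^{-5}/p)$. The third-order terms contain expectations of $\partial_1^a\partial_2^{3-a}\phi$ under hybrid laws with one entry set to zero. The same replacement, carried to second order, shows that each is within $O_\prec(\eta^{-5}p^{-1/2})$ of the fully Gaussian expectation $c_a$. The total change is therefore
\[
\frac16\sum_{a=0}^3\binom3a c_a\sum_{k=1}^p\EE[w_k'^3]\,u_{1k}^au_{2k}^{3-a}+O_\prec(\eta^{-5}/p),\qquad c_a\prec\eta^{-5}.
\]
For $a=2$, the inner sum is, given $u_1$, a linear form in $x_2'$ whose coefficient vector has norm $O_\prec(1/p)$. So it is $O_\prec(1/p)$. For $a=3$, the inner sum is $O_\prec(p^{-1/2})$, and $c_3\prec\eta^{-5}p^{-1/2}$. Indeed, $h_2-\mu_2$ has Gaussian mean $O_\prec(p^{-1/2})$, and its covariance with $h_1'''$ is at most $O_\prec(\eta^{-5})|u_1^\top u_2|$ by Gaussian interpolation. The cases $a=1$ and $a=0$ are symmetric. This proves \eqref{eq:cov}.

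(c) Given $W$, the columns $v_i$ of $A_\eta^\circ$ are independent, and $\|v_i\|\prec1$. Let $b$ be a top unit eigenvector of $\EE[v_iv_i^\top|W]$. Lemma \ref{lem:conc} and part (a) give $b^\top v_i\prec\eta^{-1}n^{-1/2}$. Hence $\|\sum_i\EE[v_iv_i^\top|W]\|\prec\eta^{-2}$, and Lemma \ref{lem:rud} applies. For $A_\eta^\lozenge$, each conditional second moment has norm at most $C(\|W\|^2/p+1)/n\prec1/n$, and we conclude in the same way. \qed

\subsection{Proof of Proposition \ref{prop:shift}}

(a) For $\psi\in\HH_J$, the numbers $\lambda\|T^*\psi\|^2$ and $\lambda\|\tilde T^*\psi\|^2$ are the integrals of the same function $x\mapsto(\sum_j\EE[h(w_j^\top x/\sqrt p)\psi_j(w_j)])^2$ against the two average laws. So $\tilde T\tilde T^*\le\kappa_0TT^*$.

(b) Let $T_U,\tilde T_U$ be the operators of the constant arrays $U,\tilde U$. The Cauchy--Schwarz inequality and the independence of the two sides give $\|T-T_U\|^2\le\EE\|A^\circ\|^2$. This is $O_\prec(1)$ by Lemma \ref{lem:moments}(c). Applying the same bound to $n$ copies of each test law and averaging over $l$ gives $\|\tilde T-\tilde T_U\|\prec1$. Finally, $\tilde T_U\tilde T_U^*\le\kappa_\mu(1+T_UT_U^*)$.

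(c) Here $U=\tilde U=0$.

(d) Both $UU^\top$ and $\tilde U\tilde U^\top$ are multiples of $\mathbf 1\mathbf 1^\top$, and the second is at most $K$ times the first.

(e) We have $n\Delta=\min_B\|U-UB\|_F^2+\|B\|_F^2$. If $U=U'+U''$, take for $B$ the projection onto the right singular vectors of $U'$ with singular value above $1$. This gives $n\Delta\le3\|U'\|_*+2\|U''\|_F^2$.

The function $t\mapsto\EE h(\sqrt tZ)=\int h(u)e^{-u^2/2t}(2\pi t)^{-1/2}\mathrm du$ is holomorphic for $\operatorname{Re}t>0$. By Bernstein's approximation theorem, it is within $Ce^{-ck}$ on $[1/K,K^2]$ of a polynomial of degree $k\ge1$. The coefficients of this polynomial are at most $C^k$, since it is bounded on that interval. Let $U'$ be the corresponding approximation of $U$. Each $s_{ji}^{2a}$ is the inner product of the $a$-th tensor powers of $\Lambda_j/\sqrt p$ and $\Sigma_i/\sqrt p$, so $\|(s_{ji}^{2a})_{j,i}\|_*\le K^{2a}\sqrt{mn}$. Hence $\Delta\le C^kn^{-1/2}+Ce^{-2ck}$. Choose $k$ to be a small multiple of $\log n$. The last assertion holds because $\tilde U=U$. \qed

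\end{document}
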